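# Welfare under Quantile Valuations with Rank Error: Lower Bounds and Near-Optimal Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the quantile valuations of Aziz, Narang and Suzuki, an agent values a bundle of a given size by its $K$th best item, where $K$ depends on her quantile. Utilitarian welfare over balanced allocations is then hard to approximate within a factor linear in $K$. We ask how far this can be improved if the algorithm is allowed a rank error of $r$: its bundles are judged by their $(K-r)$th best items, while the optimum is judged as before. For equal-sized bundles, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we show that the best polynomial-time ratio is $(1+o(1))K/(2r)$ as $r$ and $K/r$ grow. If the quantile $\tau$ is instead raised by a constant $\delta<(1-\tau)/e$, the best ratio for large bundles is within an additive $1$ of $(1-\tau)/(2\delta)$, assuming $\mathrm P\ne\mathrm{NP}$. Unconstrained allocations behave differently. For any fixed quantile below $1$, no constant rank error improves the first-order loss of the known $n/(n-1)$-approximation for $n$ agents, unless $\mathrm P=\mathrm{NP}$. For egalitarian welfare, a rank error of one suffices to match the optimum in polynomial time.

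## 1 Introduction

Aziz, Narang and Suzuki [1] recently proposed a model of item allocation in which an agent values a bundle by a quantile of its item values. Consider a school that divides its students into classes of equal size, where each teacher judges her class by its median student. Maximizing the total satisfaction of the teachers contains set packing, and the achievable approximation ratio deteriorates linearly with the class size.

A teacher is unlikely to know her quantile exactly, however. If she reports the median, a guarantee about the student ranked a few places above the median may serve her almost as well. The reduction in [1] does not allow for this, since an agent who misses a single desired item loses all her value. It is therefore natural to ask how much of the intractability comes from reading the quantile exactly.

**Rank Error.** Errors in computing quantiles are usually measured in rank [7]. We apply this measure to allocation. An algorithm with rank error $r$ is credited, for each agent, with the item $r$ places above the one that determines her value. It competes against the optimal allocation evaluated without error. For an agent who cares about her worst item, this amounts to ignoring her $r$ worst items.

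### 1.1 Our Results

We consider utilitarian social welfare (USW) and egalitarian social welfare (ESW) for $n$ agents and $m$ items. In the balanced setting, all bundles have size $k=m/n$, and an agent's value is that of her $K$th best item. Table 1 summarizes the results.

| | | No rank error | Hardness with rank error | Algorithm with rank error |
|---|---|---|---|---|
| **Balanced** | USW | $(\frac14+o(1))K$ [1, 8, 10] | $\frac{K}{2r+7\sqrt r+11}$ for fixed $r\ge1$ and large $K$ (Th. 1) | $(1+\eta)(\frac{K}{2r+1}+1)$ (Th. 3) |
| | ESW | in P [1] | | |
| **Unconstrained** | USW | $\frac n{n-1}$, NP-hard [1] | $1+\frac{1-\eta}{n}$ for fixed $r$ and $\tau<1$ (Th. 4) | $\frac n{n-1}$ [1] |
| | ESW | inapproximable for some $\tau$ [1] | | optimum matched with $r=1$ (Prop. 1) |

*Table 1: Approximation ratios. Here $\eta>0$ is arbitrary. The balanced lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and the unconstrained ones assume $\mathrm P\neq\mathrm{NP}$.*

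**Utilitarian Welfare.** Our main result is the lower bound for balanced allocations (Theorem 1), which holds for binary valuations and a common quantile. We complement it with a deterministic algorithm for arbitrary nonnegative values and heterogeneous quantiles (Theorem 3). We also consider raising the quantile from $\tau$ to $\tau+\delta$, where $\delta<(1-\tau)/e$. Here ratios below $\frac{1-\tau}{2\delta}-\frac12$ are NP-hard, and so is matching the optimum (Theorem 2). For unconstrained allocations and fixed $\tau<1$, the relative loss of $1/n$ incurred by the scapegoat algorithm of [1] is optimal to first order, unless $\mathrm P=\mathrm{NP}$. This remains true under any constant rank error (Theorem 4).

**Egalitarian Welfare.** The inapproximability of unconstrained ESW does not survive any rank error. A short flow argument matches the optimum with $r=1$, even for heterogeneous quantiles (Proposition 1).

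**Near-optimal results.** Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, Theorems 1 and 3 determine the balanced ratio, including its leading constant, whenever $r$ and $K/r$ are both large. No further relation between $r$ and $K$ is needed. For a constant quantile shift and large bundles, our bounds differ by at most an additive $3/2$. We do not determine the exact constant for any single fixed $r\ge1$.

### 1.2 Related Work

**Quantile valuations.** For balanced USW, Aziz et al. [1] give a $\min(\lceil m/n\rceil+1,n)$-approximation and a reduction from hypergraph matching. They also give the other results attributed to them in Table 1. They do not consider rank error.

**Set packing.** Lee, Svensson and Thiery [12] proved that $K$-set packing is hard to approximate within about $K/12$, and Minzer and Zheng [14] raised this to $K/8$. Hajiaghayi and Mittal [8] and Hu et al. [10] showed that the answer is $(\frac14+o(1))K$, also with weights. For constant $K$, balanced USW is a weighted $(K+1)$-set packing problem, so these results settle the case $r=0$. Replacing each element by $2r+1$ items extends their lower bound to about $K/(8r+4)$ under rank error $r$. Theorem 1 is stronger for every $r\ge4$, by a factor tending to $4$.

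**Bicriteria packing.** Davies, Guruswami and Ren [3] study set packing in which a selected set need only keep a fraction of its elements. They use it to prove hardness, for some small constant losses, of the Santa Claus problem with rejections. Given a perfect packing, they also select almost the optimal number of sets while keeping a small fraction of each. We study the trade-off when each set must keep most of its elements.

**Techniques.** Our main reduction starts from Chan's theorem [2]. It uses random degree reduction as in [11, 12], and the encoding of labels by lines over a finite field from [12]. In [12], it suffices that inconsistent lines meet. We must count the items lost, and many lines through one point lose very few. The new step is a union bound that controls concurrent and parallel lines together. Theorem 2 is a direct application of the hardness of maximum coverage [5, 6]. Our algorithm applies Lovász's recoloring argument [13] to a configuration LP. Halldórsson and Lau [9] used that argument for weighted problems on bounded-degree graphs.

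## 2 Model

We write $[t]=\{1,\dots,t\}$. There is a set $N$ of $n$ agents and a set $M$ of $m$ items. Agent $i$ has rational item values $v_i(g)\ge0$ and a rational quantile $\tau_i\in[0,1]$. Unless we call the quantiles *heterogeneous*, they all equal $\tau$. Let

$$K(\tau,k)=k+1-\max(1,\lceil\tau k\rceil).$$

Increasing $k$ by one increases $K(\tau,k)$ by zero or one.

**Definition 1 (Quantile Valuations with Rank Error).** For a nonempty bundle $B$, the value $v_i(B)$ is the $K(\tau_i,|B|)$th largest of agent $i$'s item values in $B$. For an integer $r\ge0$, the value $v_i^{+r}(B)$ is the $\max(1,K(\tau_i,|B|)-r)$th largest. Both are $0$ for the empty bundle.

The function $v_i$ is the quantile valuation of [1].

**Example 1.** Let $\tau_i=1/2$, and let $B$ have item values $9,7,5,2,1,0$. Then $K(\tau_i,6)=4$, so $v_i(B)=2$, $v_i^{+1}(B)=5$ and $v_i^{+2}(B)=7$.

**Allocations.** An allocation $A=(A_1,\dots,A_n)$ is a partition of $M$. We set $\mathrm{USW}(A)=\sum_i v_i(A_i)$ and $\mathrm{ESW}(A)=\min_i v_i(A_i)$. Replacing $v_i$ by $v_i^{+r}$ defines $\mathrm{USW}^{+r}$ and $\mathrm{ESW}^{+r}$.

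**Balanced Allocations.** In the balanced setting, $m=kn$ and every bundle must have size $k$. We write $K=K(\tau,k)$ and $K_i=K(\tau_i,k)$. Remark 1 covers other values of $m$.

**Definition 2.** For $\alpha\ge1$, an allocation $A$ is *$(\alpha,r)$-USW* if $\mathrm{USW}^{+r}(A)\ge\mathrm{OPT}/\alpha$. Here $\mathrm{OPT}$ is the maximum USW, without rank error, over the allocations permitted in the setting.

**Binary Valuations.** When all item values are $0$ or $1$, we say that an agent *likes* her items of value $1$. Under a balanced allocation with $r<K$, we have $v_i^{+r}(A_i)=1$ exactly when $A_i$ contains at least $K-r$ liked items.

To specify a balanced binary instance, it suffices to list agents and their liked sets. We then add agents who like nothing, and items that nobody likes, until $m=kn$. Any disjoint bundles of size at most $k$ can be completed to a balanced allocation.

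## 3 Balanced Allocations

Balanced ESW can be maximized exactly [1], so this section concerns USW. We first prove the lower bounds and then give the algorithm.

### 3.1 Hardness of Approximation

**Theorem 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Consider balanced instances with binary valuations, a fixed quantile $\tau\in[0,1)$ and a fixed bundle size $k$, and let $K=K(\tau,k)$.*

*(a) For every $r\ge1$ and all $K$ sufficiently large in terms of $r$, no polynomial-time algorithm guarantees a $\big(\frac{K}{2r+7\sqrt r+11},\,r\big)$-USW allocation.*

*(b) For every $\eta\in(0,1)$ there is a constant $C$ such that, whenever $r\ge C$ and $K\ge Cr$, no polynomial-time algorithm guarantees a $\big((1-\eta)\frac K{2r},\,r\big)$-USW allocation.*

We reduce from *$q$-partite constraint satisfaction over $\mathbb F_p$*. The variables are divided into $q$ parts. Each constraint involves one variable from each part and lists its satisfying tuples in $\mathbb F_p^q$. Constraints may be repeated. The *value* of an instance is the largest fraction of constraints satisfied by one assignment.

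**Fact 1 (Chan [2]).** *For every $q\ge3$, prime $p\ge q$ and $\gamma\in(0,1)$, it is NP-hard to distinguish $q$-partite instances over $\mathbb F_p$ of value at least $1-\gamma$ from those of value at most $2p^{2-q}$.*

This is Chan's main theorem for the balanced pairwise independent subgroup $\{(x+jy)_{j\in[q]}:x,y\in\mathbb F_p\}$, which has density $p^{2-q}$. Both parts of Theorem 1 follow from the next lemma.

**Lemma 1.** *For all integers $s,\ell\ge1$ and every $\eta\in(0,1)$, there is a constant $C$ with the following property. Let $r\ge0$ and $b\ge1$ be integers with $2r/b+1\le\ell$, and let $K=K(\tau,k)\ge Cb$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm guarantees an $(\alpha,r)$-USW balanced allocation under binary valuations, where*

$$\alpha=\frac{(1-\eta)K}{(1+3/s)^2\,(2r+bs)}.$$

*Proof.* **Reduction Overview.** Each agent likes the items on $q$ lines, which lie in different planes and whose slopes form a satisfying tuple. A good assignment gives many agents parallel, and hence disjoint, lines. When no good assignment exists, we show that most of the lines used must be in general position. Since $g$ such lines have $\binom g2$ crossings, few agents can be served with rank error $r$.

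**Choosing reduction parameters.** Choose a rational $\gamma\in(0,1)$ with $(1-\gamma)^5\ge1-\eta$, and set

$$q=s+3,\qquad \sigma=s-\gamma,\qquad \beta=\frac{q\,(2r/b+\sigma)}{\sigma^2}>1.$$

Let $p$ be the largest prime not exceeding $(K-2r-1)/(qb)$. We have $2r+1\le\ell b$. By the prime number theorem, we can therefore choose $C$, depending only on $s,\ell,\gamma$, so that

$$p\ge q,\qquad p\ge(1-\gamma)^2\frac K{qb},\qquad 2e\,(12e\ell^2)^q\,p^{-\gamma}\le\frac13. \tag{1}$$

**Reduction Setup.** Take an instance from Fact 1 with $\nu$ constraints, and replace each constraint by $p$ copies. This does not change the value. From now on, the $p\nu$ copies are treated as distinct constraints.

A variable that originally occurred $d$ times now has $pd$ occurrences. Give it $d$ *planes*, each a separate copy of $\mathbb F_p^2$. There are $q\nu$ planes in total. Independently for each variable, choose a uniformly random bijection from its occurrences to the pairs $(P,u)$, where $P$ is one of its planes and $u\in\mathbb F_p$. Let $(P_{c,j},u_{c,j})$ be the pair given to the $j$th variable of constraint $c$.

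The allocation instance is as follows.

- For each point of each plane, create $b$ items.
- For each constraint $c$, create $K-qpb\ge2r+1$ *lock items*.
- For each constraint $c$ and each tuple $a$ satisfying it, create an agent $(c,a)$. Her $j$th *line* is $\{(x,\,a_jx+u_{c,j}):x\in\mathbb F_p\}$ in the plane $P_{c,j}$. She likes the items on her $q$ lines and the lock items of $c$.

Each of these agents likes exactly $K$ items and has at most one line in any plane. We pad the instance as in Section 2. Its size is polynomial, because $p$, $q$ and $k$ are constants.

**Good assignment to high USW.** Suppose an assignment satisfies a $1-\gamma$ fraction of the constraints. For each satisfied constraint, select the agent whose tuple agrees with the assignment. In every plane, the selected lines have equal slopes and distinct intercepts. The selected agents thus have disjoint liked sets, and

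$$\mathrm{OPT}\ge(1-\gamma)p\nu. \tag{2}$$

**No good assignment to low USW.** Now suppose the value is at most $2p^{2-q}$. Let $t=\lceil\beta\nu\rceil\ge\nu$. We show that, with probability at least $2/3$, no balanced allocation has $\mathrm{USW}^{+r}\ge t$.

All lines below are non-vertical. A set of lines is in *general position* if no two are parallel and no three share a point. A *frame* $\Phi$ specifies, for each plane $P$, a set $\Phi_P$ of at most $\ell$ lines in general position. Write $|\Phi|=\sum_P|\Phi_P|$. A line in $P$ has

- *type 0* if it belongs to $\Phi_P$;
- *type 1* if it has the same slope as a line of $\Phi_P$;
- *type 2* if it passes through a crossing of two lines of $\Phi_P$.

A line may have several types or none. For $\omega\in\{0,1,2\}^q$, let $z(\omega)$ be the number of zeros in $\omega$. Let $\mathcal E_\Phi(c,\omega)$ be the event that, for some agent $(c,a)$, the $j$th line has type $\omega_j$ for every $j\in[q]$.

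**Claim 1.** *If some balanced allocation has $\mathrm{USW}^{+r}\ge t$, then there are a frame $\Phi$ with $|\Phi|\le\sigma t$, distinct constraints $c_1,\dots,c_t$, and vectors $\omega^1,\dots,\omega^t$ with $\sum_h z(\omega^h)=|\Phi|$, such that all the events $\mathcal E_\Phi(c_h,\omega^h)$ hold.*

*Proof of Claim 1.* Let $F$ be a set of $t$ agents who each receive at least $K-r$ liked items. For $F'\subseteq F$, let $\mu_{F'}(g)$ be the number of agents in $F'$ who like item $g$. The liked sets of $F'$ have total size $K|F'|$, and their union has size at least $(K-r)|F'|$. Hence

$$\sum_{g\in M}\max\big(0,\mu_{F'}(g)-1\big)\le r|F'|. \tag{3}$$

Two agents of the same constraint share at least $2r+1$ lock items, which violates (3). So the agents of $F$ belong to distinct constraints. In particular, their lines in any one plane have distinct intercepts.

In each plane $P$, let $\Phi_P$ be an inclusion-maximal subset of these lines in general position, and let $g_P=|\Phi_P|$. These lines have $\binom{g_P}2$ distinct crossings. Applying (3) to their owners gives $b\binom{g_P}2\le rg_P$. Thus $g_P\le2r/b+1\le\ell$, and $\Phi$ is a frame. Applying (3) to $F$ gives $\sum_P\binom{g_P}2\le rt/b$.

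Suppose that $|\Phi|>\sigma t$. Then $|\Phi|/(q\nu)>\sigma\beta/q=1+2r/(b\sigma)$. Convexity over the $q\nu$ planes yields

$$\sum_P\binom{g_P}2\ \ge\ \frac{|\Phi|}2\Big(\frac{|\Phi|}{q\nu}-1\Big)\ >\ \frac{\sigma t}2\cdot\frac{2r}{b\sigma}\ =\ \frac{rt}b,$$

a contradiction. Hence $|\Phi|\le\sigma t$.

Finally, record type 0 for the lines of $\Phi$, each of which has exactly one owner in $F$. By maximality, every other line of an agent in $F$ has type 1 or type 2, and we record such a type. This defines the required vectors. ∎

To bound the probability of these events, we first use an *independent model*. In it, each occurrence of a variable receives a uniformly random pair $(P,u)$ of that variable, independently of all other occurrences. We write $\Pr_{\rm ind}$ for probabilities in this model.

**Claim 2.** *For every fixed frame $\Phi$ and every $\omega$,*

$$\sum_c\Pr\nolimits_{\rm ind}[\mathcal E_\Phi(c,\omega)]\le2\ell^{2q}\,\nu\,p^{-s-z(\omega)}.$$

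*Proof of Claim 2.* Let $J=\{j:\omega_j\in\{0,1\}\}$. For each plane $P$, fix a list $L_P(1),\dots,L_P(\ell)\in\mathbb F_p$ that contains all slopes of $\Phi_P$. For $f\in[\ell]^J$, let $X_{c,f}$ be the number of satisfying tuples $a$ of $c$ with $a_j=L_{P_{c,j}}(f_j)$ for all $j\in J$.

Consider the following random assignment, drawn independently across variables. A variable in a part $j\in J$ picks one of its planes $P$ uniformly and takes the value $L_P(f_j)$. Every other variable takes a uniform value. The $q$ variables of a constraint are distinct, so this assignment satisfies $c$ with probability $p^{|J|-q}\,\mathbb E_{\rm ind}[X_{c,f}]$. No assignment satisfies more than $2p^{2-q}\cdot p\nu=2\nu p^{-s}$ constraints. Therefore

$$\sum_c\mathbb E_{\rm ind}[X_{c,f}]\le2\nu\,p^{-s}\,p^{\,q-|J|}.$$

Any tuple $a$ witnessing $\mathcal E_\Phi(c,\omega)$ is counted by $X_{c,f}$ for some $f$. Condition on the planes of $c$ and fix a tuple counted in this way. The intercepts $u_{c,j}$ are still independent and uniform.

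- If $\omega_j=0$, at most one intercept gives type 0, since the slopes in a frame's plane are distinct.
- If $\omega_j=2$, at most $\binom\ell2\le\ell^2$ intercepts give type 2, one for each crossing.

So the tuple is a witness with probability at most $p^{-z(\omega)}(\ell^2/p)^{q-|J|}$. Multiplying the two bounds and summing over the $\ell^{|J|}$ choices of $f$ proves the claim. ∎

We now return to random bijections. Suppose a variable has $D$ occurrences, and consider $d\le D$ of them. Any given placement of these occurrences has probability at most

$$\frac1{D(D-1)\cdots(D-d+1)}\le(D!)^{-d/D}\le(e/D)^d.$$

Hence an event determined by the $qt$ occurrences in $t$ fixed constraints is at most $e^{qt}$ times as likely as in the independent model. In that model, for a fixed frame, the events of distinct constraints are independent.

There are at most $2^{q\nu+G}p^{2G}$ frames with $|\Phi|=G$: first choose the number of lines in each plane, and then choose the lines. There are at most $3^{qt}$ choices of type vectors, and each set of $t$ constraints has $t!$ orderings. By Claim 2, the probability that the objects in Claim 1 exist is at most

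$$\sum_{G=0}^{\lfloor\sigma t\rfloor}2^{q\nu+G}p^{2G}\cdot\frac{(3e)^{qt}}{t!}\,\big(2\ell^{2q}\nu\big)^t\,p^{-st-G}.$$

In each term, the exponent of $p$ is $G-st\le-\gamma t$. Since $\nu\le t$, we have $\nu^t/t!\le e^t$ and $\sum_G2^{q\nu+G}\le4^{qt}$. By (1), the probability is therefore at most

$$\big(2e\,(12e\ell^2)^q\,p^{-\gamma}\big)^t\le\tfrac13 .$$

Thus, with probability at least $2/3$, every balanced allocation has $\mathrm{USW}^{+r}\le t-1<\beta\nu$.

**The gap.** By (1) and $(1-\gamma)s\le\sigma\le s$,

$$\frac{(1-\gamma)p}{\beta}\ \ge\ \frac{(1-\gamma)^3K\sigma^2}{q^2(2r+b\sigma)}\ \ge\ \frac{(1-\gamma)^5K}{(1+3/s)^2(2r+bs)}\ \ge\ \alpha.$$

By (2), an $(\alpha,r)$-USW allocation has $\mathrm{USW}^{+r}\ge\beta\nu$ in the first case of Fact 1. In the second case, with probability at least $2/3$, no allocation reaches this value. An algorithm for the allocation problem would therefore put NP in BPP. ∎

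*Proof of Theorem 1.* For (a), take $b=1$, $\ell=2r+1$ and $s=\lceil\sqrt{12r}\rceil\ge4$. Then

$$\Big(1+\frac3s\Big)^2(2r+s)=2r+s+\frac{12r}s+6+\frac{18r}{s^2}+\frac9s\ \le\ 2r+2\sqrt{12r}+\frac{43}4 .$$

This is strictly less than $2r+7\sqrt r+11$, so Lemma 1 with a small enough $\eta$ gives the result.

For (b), fix $s$ with $(1+\frac3s)^2(1+\frac1{2s})\le1+\frac\eta2$. For $r\ge s^2$, take $b=\lfloor r/s^2\rfloor$ and $\ell=4s^2+1$. Then $1\le b\le r$, $2r/b+1\le\ell$ and $2r+bs\le2r(1+\frac1{2s})$. Apply Lemma 1 with $\eta/2$. Its constant depends only on $\eta$, and its ratio is at least $\frac{1-\eta/2}{1+\eta/2}\cdot\frac K{2r}\ge(1-\eta)\frac K{2r}$. ∎

For $r=0$, $b=1$ and $s=3$, Lemma 1 recovers the constant $12$ of [1, 12].

**A constant shift in the quantile.** Raising $\tau$ by $\delta$ gives a rank error of about $\varepsilon K$, where $\varepsilon=\delta/(1-\tau)$. In this regime, a deterministic reduction gives a bound with a small additive error.

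**Fact 2 (Feige [5]; Feige, Lovász and Tetali [6]).** *For every $\eta>0$, given sets of a common size $d$ in a universe of size $td$, it is NP-hard to distinguish two cases. In the first, some $t$ sets partition the universe. In the second, for every $j\le t$, any $j$ sets cover at most a $1-(1-1/t)^j+\eta$ fraction of it.*

**Theorem 2.** *Fix rational $\tau\in[0,1)$ and $\delta>0$ with $\varepsilon=\delta/(1-\tau)<1/e$. Let $x\in(0,1)$ solve $(1-e^{-x})/x=1-\varepsilon$. For every $\alpha\in[1,1/x)$, it is NP-hard to find a balanced allocation whose USW at quantile $\tau+\delta$ is at least $1/\alpha$ times the optimum at quantile $\tau$. This holds for binary valuations with $k$ larger than any given constant. Moreover,*

$$\frac1x\ge\frac{1-\tau}{2\delta}-\frac12 .$$

*Proof.* Choose $y$ with $x<y<1/\alpha$. The function $(1-e^{-y})/y$ is strictly decreasing, so there is an $\eta>0$ with

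$$1-e^{-y}+2\eta<(1-\varepsilon-\eta)\,y. \tag{4}$$

Take an instance from Fact 2. Instances with bounded $t$ can be decided by enumeration. We may thus assume that, in the second case, any $\lceil yt\rceil$ sets cover at most a $1-e^{-y}+2\eta$ fraction of the universe.

Replace each element by $b$ items. For each set, create an agent who likes the corresponding $bd$ items. As $k$ grows, $K(\tau,k)$ takes every positive integer value, so we can choose $k=O(bd)$ with $K(\tau,k)=bd$. We have $K(\tau+\delta,k)/K(\tau,k)\to1-\varepsilon$ as $k\to\infty$. A large enough constant $b$ therefore makes $k$ as large as required and ensures $K(\tau+\delta,k)\ge(1-\varepsilon-\eta)bd$. Pad the instance as in Section 2.

In the first case, the optimum at quantile $\tau$ is at least $t$. In the second, suppose that $\lceil yt\rceil$ agents have value $1$ at quantile $\tau+\delta$. Their sets then cover at least a $(1-\varepsilon-\eta)y$ fraction of the universe, contradicting (4). So the USW at quantile $\tau+\delta$ is less than $yt<t/\alpha$.

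Finally, $e^{-x}\ge\frac{2-x}{2+x}$ gives $\varepsilon\ge\frac x{2+x}$, that is, $\frac1x\ge\frac1{2\varepsilon}-\frac12$. ∎

### 3.2 Near-Optimal Algorithm

We allow heterogeneous quantiles and a separate rank error $r_i\in\{0,\dots,K_i-1\}$ for each agent. A *configuration* is a pair $(i,S)$ with $S\subseteq M$ and $|S|=K_i$. Its weight is $w_i(S)=\min_{g\in S}v_i(g)$. The configuration LP is

$$\max\sum_{(i,S)}w_i(S)\,y_{i,S}\quad\text{s.t.}\quad\sum_Sy_{i,S}\le1\ \ (i\in N),\qquad\sum_{(i,S):\,g\in S}y_{i,S}\le1\ \ (g\in M),\qquad y\ge0.$$

**Algorithm Overview.** We turn an optimal LP solution into copies of configurations and divide the copies into color classes with little overlap. The *clash* of a copy $(i,S)$ with a color is the sum of $|S\cap S'|$ over all other copies $(i',S')$ of that color. A clash of $2r_i$ is affordable, because two agents who want the same item can share the loss.

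> **Algorithm 1: Recoloring Algorithm**
>
> **Input:** A balanced instance, rank errors $(r_i)_{i\in N}$, and $\eta>0$.
>
> 1. Set $\lambda=\max_i\frac{K_i}{2r_i+1}$, $D=\lceil(n+m)(1+1/\eta)\rceil$ and $Q=D+\lfloor\lambda(D-1)\rfloor$.
> 2. Compute a basic optimal LP solution $y$. Make $\lfloor Dy_{i,S}\rfloor$ copies of each $(i,S)$.
> 3. Color the copies with $Q$ colors so that copies of the same agent have distinct colors.
> 4. While some copy $(i,S)$ has clash more than $2r_i$ with its own color, move it to a color of minimum clash among those used by no other copy of agent $i$.
> 5. Take a color class of maximum total weight. For each copy $(i,S)$ in it, give agent $i$ exactly $K_i-r_i$ items of $S$, using no item twice.
> 6. Complete all bundles arbitrarily to size $k$, and return the allocation.

**Theorem 3.** *Given an instance with $m=kn$, heterogeneous quantiles and rank errors $0\le r_i<K_i$, Algorithm 1 runs in time polynomial in the input size and $1/\eta$. It returns a balanced allocation $A$ with*

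$$\sum_iv_i^{+r_i}(A_i)\ge\frac{\mathrm{OPT}}{(1+\eta)(1+\lambda)},\qquad\text{where }\lambda=\max_i\frac{K_i}{2r_i+1}.$$

*Proof.* **Recoloring.** Each agent has at most $D\le Q$ copies, so Step 3 is possible. Each item lies in at most $D$ copies, so the clashes of a copy $(i,S)$ with all colors sum to at most $K_i(D-1)$. The number of colors available to it in Step 4 is at least

$$Q-(D-1)>\lambda(D-1)\ge\frac{K_i(D-1)}{2r_i+1}.$$

One of these colors therefore has clash at most $2r_i$. Each move thus decreases the sum of $|S\cap S'|$ over unordered pairs of copies of equal color. This sum is an integer between $0$ and $mD^2$, so Step 4 ends after at most $mD^2$ moves.

**Balancedness.** Let $\mu_g$ be the number of copies in the chosen class that contain $g$. Divide each item equally among these copies. A copy $(i,S)$ receives a total of

$$\sum_{g\in S}\frac1{\mu_g}\ \ge\ K_i-\frac12\sum_{g\in S}(\mu_g-1)\ \ge\ K_i-r_i,$$

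since $1/\mu\ge1-(\mu-1)/2$ for every positive integer $\mu$. By integrality of flows, Step 5 is possible. The class has at most one copy per agent, so no agent receives more than $k$ items, and Step 6 is possible too.

**Approximation Guarantee.** Let $W$ be the LP optimum. Taking each agent's best $K_i$ items in an optimal allocation shows that $W\ge\mathrm{OPT}$. The solution $y$ has at most $n+m$ nonzero entries. Each configuration has weight at most $W$, because it is feasible on its own. The copies thus have total weight at least $(D-n-m)W\ge DW/(1+\eta)$.

As $Q\le(1+\lambda)D$, the chosen class has weight at least $W/((1+\eta)(1+\lambda))$. For each copy $(i,S)$ in it, $A_i$ contains $K_i-r_i$ items of value at least $w_i(S)$. Hence $v_i^{+r_i}(A_i)\ge w_i(S)$.

**Running Time.** The dual LP has nonnegative variables $\xi_i$ and $\pi_g$, with constraints $\xi_i+\sum_{g\in S}\pi_g\ge w_i(S)$. To separate over them, try each agent $i$ and each of her item values $\theta$. Test the $K_i$ cheapest items that she values at least $\theta$, if there are that many. The ellipsoid method therefore finds a basic optimal solution in polynomial time. The remaining work consists of at most $mD^2$ moves and one maximum flow. ∎

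**Remark 1.** If $n$ does not divide $m$, balanced bundles have size $k=\lfloor m/n\rfloor$ or $k+1$. Run the algorithm with this $k$ and complete the bundles to these sizes. Since $K(\tau_i,k+1)\in\{K_i,K_i+1\}$, the same guarantee holds with rank errors $r_i+1$.

Combining Theorem 3 with the lower bounds gives the following. For (b), take $r=K(\tau,k)-K(\tau+\delta,k)$, so that $\lambda\to\frac{1-\tau}{2\delta}$ as $k\to\infty$.

**Corollary 1.** *Consider balanced USW with $m=kn$.*

*(a) If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best polynomial-time ratio with rank error $r$ is $(1+o(1))\frac K{2r}$ as $\min(r,K/r)\to\infty$.*

*(b) If $\mathrm P\ne\mathrm{NP}$ and $0<\delta<(1-\tau)/e$, the infimum of the ratios achievable with quantile shift $\delta$, for all sufficiently large $k$, lies between $\frac{1-\tau}{2\delta}-\frac12$ and $\frac{1-\tau}{2\delta}+1$.*

## 4 Unconstrained Allocations

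We now drop the restriction on bundle sizes. For $\tau<1$, let $\rho=\tau/(1-\tau)$. Suppose a bundle $B$ has $o\ge1$ items that agent $i$ values at least $\theta>0$, and $z$ other items. By Definition 1, $v_i^{+r}(B)\ge\theta$ is equivalent to $z<\rho o+(1+\rho)r$ if $\tau>0$, and to $z\le r$ if $\tau=0$. We use three consequences.

**Observation 1.** *For such a bundle:*

1. *If $v_i^{+r}(B)\ge\theta$, then $z\le\rho o+(1+\rho)r$.*
2. *If $z\le\rho(o-1)$, then $v_i(B)\ge\theta$.*
3. *If $z\le\lceil\rho o\rceil$, then $v_i^{+1}(B)\ge\theta$.*

### 4.1 Utilitarian Social Welfare

The scapegoat algorithm of [1] has ratio $1+\frac1{n-1}$ without rank error. We show that this is essentially the limit.

**Fact 3 (Dinur, Guruswami, Khot and Regev [4]).** *For every $\gamma>0$, it is NP-hard to distinguish $n$-vertex hypergraphs with a vertex cover of size at most $\gamma n$ from those in which every vertex cover has size at least $(1-\gamma)n$.*

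**Theorem 4.** *For every fixed $\tau\in[0,1)$, $r\ge0$ and $\eta\in(0,1)$, finding a $\big(1+\frac{1-\eta}n,\,r\big)$-USW unconstrained allocation is NP-hard.*

*Proof.* **Reduction Setup.** Take a hypergraph from Fact 3 with $\gamma=\eta/4$, having $n\ge2$ vertices and $h$ edges. Let $\Lambda=\frac n{n-1}$ and $T=\lceil3n(1+\rho)(1+r)\rceil$.

- For each vertex, create an agent and a *prize* that she values at $\Lambda$.
- For each edge, create $T$ items that its vertices value at $1$.
- Create $\max(0,\lfloor\rho Th\rfloor-n)$ dummy items.

All other values are $0$. Note that $m\ge(1+\rho)Th-1$.

**Small cover to high USW.** Give each agent her prize, and give the items of each edge to a vertex of the cover in that edge. By Observation 1, an agent with $e_i$ edge items can also take $\lfloor\rho e_i\rfloor$ dummies and keep value at least $1$. This accommodates all dummies. Agents outside the cover hold only their prizes, so

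$$\mathrm{OPT}\ge n+\frac{(1-\gamma)n}{n-1}\ge n+1-\gamma.$$

**No small cover to low USW.** Consider any allocation $A$. If some agent has $v_i^{+r}(A_i)=0$, then $\mathrm{USW}^{+r}(A)\le(n-1)\Lambda=n$. Otherwise, let $O$ be the number of items held by an agent who values them positively. Summing the first part of Observation 1 with $\theta=1$ gives $m\le(1+\rho)(O+nr)$. Hence $O\ge Th-nr-1$.

An agent with $v_i^{+r}(A_i)=\Lambda$ holds at most $\rho+(1+\rho)r$ items besides her prize. If all vertices of some edge were such agents, we would have

$$O\le T(h-1)+n(1+\rho)(1+r)<Th-nr-1,$$

a contradiction. The agents with $v_i^{+r}(A_i)=1$ therefore form a vertex cover, and $\mathrm{USW}^{+r}(A)\le n+\frac{\gamma n}{n-1}\le n+2\gamma$.

The ratio between the two cases is at least $\frac{n+1-\gamma}{n+2\gamma}>1+\frac{1-4\gamma}n$, as required. ∎

### 4.2 Egalitarian Social Welfare

Without rank error, deciding whether positive ESW is possible is NP-hard, for example at $\tau=1/4$ [1]. The rank error in the next result is therefore the smallest possible, unless $\mathrm P=\mathrm{NP}$.

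**Proposition 1.** *Given an instance with heterogeneous quantiles, one can find in polynomial time an unconstrained allocation $A$ with $\mathrm{ESW}^{+1}(A)\ge\max_{A'}\mathrm{ESW}(A')$.*

*Proof.* Let $\rho_i=\tau_i/(1-\tau_i)$ if $\tau_i<1$, and let $\rho_i=m$ if $\tau_i=1$. Try each positive item value $\theta$. Call an item *good* for $i$ if she values it at least $\theta$, and let $M_0$ be the set of items that are good for nobody.

Using a minimum cost flow, assign every item outside $M_0$ to an agent for whom it is good, so that each agent receives $o_i\ge1$ items and $\sum_i\rho_io_i$ is maximized. Accept $\theta$ if such an assignment exists and $\sum_i\rho_io_i\ge|M_0|$. In that case, distribute $M_0$ so that agent $i$ receives at most $\lceil\rho_io_i\rceil$ of its items. Every agent then has $v_i^{+1}(A_i)\ge\theta$. This follows from Observation 1 if $\tau_i<1$, and is immediate if $\tau_i=1$.

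It remains to show that the optimal ESW $\theta$ is accepted if it is positive. In an optimal allocation, each agent has $o_i\ge1$ good items and at most $\rho_io_i$ others. Thus $|M_0|\le\sum_i\rho_io_i$. Moving the remaining items outside $M_0$ to agents for whom they are good cannot decrease this sum, so $\theta$ is accepted. We return the allocation for the largest accepted value, or any allocation if none is accepted. ∎

## 5 Conclusions and Future Work

We have measured how far the welfare guarantees of [1] improve when quantiles are read with a rank error. Under the stated complexity assumptions, the balanced utilitarian ratio is asymptotically $K/(2r)$ when $r$ and $K/r$ are large. For unconstrained allocations, a constant rank error gives no first-order improvement in utilitarian welfare, while a single rank removes the egalitarian hardness.

Two gaps remain for balanced allocations. For fixed $r\ge1$ and large $K$, our bounds place the denominator of the best ratio between $2r+1$ and $2r+7\sqrt r+11$. We do not know whether the $\sqrt r$ term is necessary. For a constant quantile shift, we do not know whether the ratio $1/x$ of Theorem 2 can be attained. In particular, it is open whether a shift just above $(1-\tau)/e$ suffices to match the optimal utilitarian welfare for large bundles.
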